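# Exploration Bonus with Random Audits for Regret Minimization in Corrupted Average Reward MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret bound of SCAL⁺, like the minimax bounds that followed it, requires every sample to come from one fixed MDP. We let an attacker alter rewards and transitions by amounts that are scheduled in advance and sum to an *unknown* total $C$. We introduce ASCAL⁺, an exploration bonus algorithm for weakly communicating MDPs whose optimal bias has span at most $c$. Up to an additive term that is polylogarithmic in $T$, its regret is $\widetilde O\big(\sqrt{cSAT}+c\min\{S,\sqrt{SA}\}\,C\big)$. The first term is minimax optimal. The second improves on the coefficient $SA$ known for episodic problems. We also prove that a coefficient of order $c\sqrt S$ is necessary, so both terms are optimal, up to logarithms, when the number of actions is bounded.

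## 1 Introduction

An optimistic agent abandons an action once the data say that it is bad. This makes optimism efficient, but also fragile: a few false samples can remove the best action from consideration for a long time. In the average reward setting there are no resets, so the agent cannot always go back and check.

Qian et al. [1] gave the first exploration bonus algorithm for this setting. Given a bound $c$ on the span of the optimal bias, their algorithm SCAL⁺ has regret $\widetilde O(c\sqrt{\Gamma SAT}+cS^2A)$ in an MDP with $S$ states, $A$ actions and at most $\Gamma$ successors per state-action pair. The minimax rate $\sqrt{cSAT}$ [3] was attained in [4, 5]. Zamir et al. [6] then obtained $\widetilde O(\sqrt{cSAT}+c\Gamma SA)$ with a bonus. All these theorems assume that no sample is corrupted.

In this paper we remove that assumption. Let $C_T$ be the total corruption scheduled up to time $T$, measured in total variation. Without knowing $C_T$, ASCAL⁺ guarantees with high probability and for all $T$ a regret of

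$$\widetilde O\Big(\sqrt{cSAT}+c\min\{S,\sqrt{SA}\}\,C_T+c\Gamma SA\Big).$$

At $C_T=0$ this improves the bound of SCAL⁺ and matches the worst-case bound of [6], up to logarithms. For $C_T>0$ we know of no earlier average reward bound that is additive in the corruption. The closest result is the episodic one of Wei et al. [10], where the corruption is multiplied by $SA$ and by horizon factors.

The factor $SA$ comes from protecting every state-action pair against the whole attack. Our starting point is that an attack can do serious damage to only a few pairs. ASCAL⁺ stores, for each pair, some extra sets of samples that it uses rarely and at random. Little corruption reaches these *audits*. An online covering argument then shows that the audit probabilities can be kept small in total, although the damaged pairs are never identified.

We complement this with a lower bound of order $c\sqrt S\,C$, valid in a range of $C$ where it dominates the uncorrupted rate for bounded $A$. It needs only two actions and holds even if $C$ is known.

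Two limitations remain. For large $A$, our upper and lower coefficients differ by a factor of at most $\sqrt A$. Moreover, the planning step of ASCAL⁺ is combinatorial, and our polynomial-time variant has the larger coefficient $cSA$. App. A discusses related work and the origin of our tools.

## 2 Preliminaries

Let $M=(\mathcal S,\mathcal A,p,r)$ be a finite weakly communicating MDP with rewards in $[0,1]$. We write $\nu(\cdot|s,a)$ for the joint law of the reward and the next state. Let $\Gamma$ be any known bound on the size of the supports of $p(\cdot|s,a)$. The choice $\Gamma=S$ is always valid. The optimal gain $g^*$ and bias $h^*$ satisfy [24]

$$g^*+h^*(s)=\max_a\{r(s,a)+p(\cdot|s,a)^{\mathsf T}h^*\},\tag{1}$$

and $\pi^*(s)$ denotes a maximizing action. We set

$$d:=SA,\qquad \kappa:=\min\{S,\sqrt d\}.$$

The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants only.

**Learning Problem.** At time $t$ the agent sees $s_t$, plays $a_t$ and observes $(r_t,s_{t+1})\in[0,1]\times\mathcal S$. The $\sigma$-algebra $\mathcal F_t$ contains everything up to $a_t$, including the random choices made so far by the agent. An attacker chooses the conditional law $\nu_t$ of $(r_t,s_{t+1})$ given $\mathcal F_t$. The regret is $\Delta(T)=\sum_{t\le T}(g^*-r_t)$.

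**Assumption 1.** *A number $c\ge1$ with $sp(h^*)\le c$ is known. We normalize $0\le h^*\le c$.*

**Assumption 2.** *There is a deterministic sequence $(\zeta_t)$, unknown to the agent, such that $\mathrm{TV}\big(\nu_t,\nu(\cdot|s_t,a_t)\big)\le\zeta_t$ for all $t$.*

The *load* of a set of time steps is the sum of $\zeta_t$ over that set, and $C_T$ is the load of $\{1,\dots,T\}$. The setting of [1] is $\zeta\equiv0$.

Only the sizes $\zeta_t$ are fixed in advance. When $\zeta_t=1$, the attacker may look at the whole history, including the current action and policy, and send the agent anywhere. Some restriction of this kind is needed when $C$ is unknown. A state can record the previous action, and already in bandits an attacker who spends its budget after seeing the action can cause linear regret cheaply [13].

## 3 ASCAL⁺: exploration bonus with random audits

### 3.1 The Algorithm

Time is divided into *periods* of lengths $\tau=1,2,4,\dots$ In a period of length $\tau$, let $H$ be the smallest power of two that is at least $\sqrt{c\tau/d}+c\Gamma$. For a confidence parameter $\delta\in(0,1)$, define

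$$\ell=\Big\lceil10\log_2\frac{2d\tau}\delta\Big\rceil,\quad \varepsilon=\frac cH,\quad \overline Z=\frac{dH}{c\kappa},\quad R=K\ell^3dH,\quad \omega_0=\frac{2000\,\ell R}\tau,$$

where $K\ge1$ is the absolute constant of Lem. 3. We will often use

$$c\Gamma\le H,\qquad \varepsilon\tau\le dH,\qquad R/\overline Z=K\ell^3c\kappa.\tag{2}$$

If $\omega_0>1$, the period is *short* and the agent plays arbitrarily. Otherwise the period is cut into *blocks* of $H$ steps, which are shared among several *runs*. Each run tries to earn a *target* gain $g\in[0,1]$ and uses only its own data.

**Accounts and plans.** A run keeps $\ell+1$ sample sets, called *accounts*, for each pair $(s,a)$. One is the *main* account and the other $\ell$ are *audit* accounts. Each audit account $x$ has a *cap* $q(x)$, which limits the probability of using it. The *allowance* of an account is

$$b(x)=6H\ell\quad\text{(main)},\qquad b(x)=6H\ell+8c\overline Z\,q(x)\quad\text{(audit)}.\tag{3}$$

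For $v\in\mathbb R^S$, define the residual of step $t$ as

$$e_t(v):=r_t-g+2\varepsilon+v(s_{t+1})-v(s_t).$$

A *plan* consists of a vector $v\in[0,2c]^S$ and, for each state $s$, one account $x(s)$ of a pair at $s$. It is *admissible* if

$$\sum_{t\text{ filed in }x(s)}e_t(v)\ \ge\ -b(x(s))\qquad\text{for all }s.\tag{4}$$

If $x(s)$ holds $N\ge1$ samples with empirical model $(\widehat r,\widehat p)$, then (4) reads

$$g-2\varepsilon+v(s)\le\widehat r+\frac{b(x(s))}N+\widehat p^{\,\mathsf T}v.$$

Thus $b/N$ acts as an exploration bonus.

Let $\chi\in\{0,1\}^{d\ell}$ indicate the audit accounts used by a plan. The run looks for a distribution $Q$ over admissible plans such that $\mathbb E_Q[\chi]\le q$ componentwise. Suppose that admissible plans exist but no such $Q$ does. The constraints with $q(x)\ge1$ hold automatically. On the other coordinates, the convex hull of the vectors $\chi$ is disjoint from $\{z:z\le q\}$. Strict separation gives a vector $y\ge0$, supported on $\{x:q(x)<1\}$, such that

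$$\max_xy(x)=1,\qquad y^{\mathsf T}\chi>y^{\mathsf T}q\quad\text{for every admissible plan.}\tag{5}$$

> **Initialize** all accounts as empty and all caps at $1/(d\ell)$.
>
> **At the start of each block given to the run:**
> 1. If no plan is admissible, or if $\|q\|_1>2\kappa\ell$, **halt**.
> 2. If no distribution $Q$ over admissible plans satisfies $\mathbb E_Q[\chi]\le q$, take $y$ as in (5), multiply each $q(x)$ by $1+y(x)$, and return to step 1.
> 3. Otherwise draw a plan from such a $Q$ with fresh randomness. During the block, in state $s$, play the action of $x(s)$ and file the sample in $x(s)$.

Figure 1: A run with target $g$.

Every update doubles a cap that was below one, so the loop terminates. Caps never decrease and never exceed 2. A run cannot halt before its first block, since its main accounts are empty.

**Choosing the target.** The agent carries an estimate $u\in[0,1]$ of $g^*$ from one period to the next. Initially $u=0$, and short periods leave it unchanged.

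> 1. The *offsets* are $\omega=\omega_0(5/4)^j$ for $j\ge0$. The *candidates* are the numbers $u\pm\omega$ that lie in $[0,1]$.
> 2. For each candidate, create $2\ell+1$ runs with that target, called *probes*. Each probe is entitled to $n_\omega=H\lceil32R/(\omega H)\rceil$ steps. Allocate their blocks by a uniformly random permutation of the blocks of the period.
> 3. Give all other blocks, including those left by halted probes, to a *default* run with target $u$. Whenever the default run halts, replace it by a new one whose target is lower by $R/\tau$, but not below $0$.
> 4. *Approve* a candidate if at least $\ell+1$ of its probes played all their blocks. The next estimate $u'$ is the largest approved candidate, or $0$ if there is none.

Figure 2: A period of ASCAL⁺ that is not short.

Candidates have $\omega\le1$, so $32R/\omega\le n_\omega\le33R/\omega$. There are at most $2\ell$ candidates and $6\ell^2$ probes. Together, the probes need at most $6\ell\cdot33R\cdot5/\omega_0\le\tau/2$ steps, so the allocation is possible.

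### 3.2 Optimistic Exploration Bonus

Here optimism means that a run with a feasible target does not halt. As in [1], it is enough to verify a Bellman inequality at one fixed vector. All statements about a run hold conditionally on the history at its start.

**Lemma 1.** *Let $\lambda=1/(2H)$ and $v^*=-\lambda^{-1}\ln(1-\lambda h^*)$. Then $v^*\in[0,2c]^S$. If $g\le g^*$, then with probability at least $1-S(\ell+1)e^{-\ell}$, every account $x$ of a pair $(s,\pi^*(s))$ satisfies at all times*

$$\sum_{t\text{ filed in }x}e_t(v^*)\ge-2H\ell-4c\,Z(x),$$

*where $Z(x)$ is the load of the steps filed in $x$.*

*Proof.* Put $w=1-\lambda h^*$. Since $\lambda c\le1/2$, we have $w\in[1/2,1]^S$ and $0\le v^*\le2h^*$. From $e^{-\lambda r_t}\le1-\lambda r_t+\lambda^2/2$ we get

$$e^{-\lambda r_t}w(s_{t+1})\le1-\lambda\big(r_t+h^*(s_{t+1})\big)+\tfrac32\lambda^2c.$$

If $a_t=\pi^*(s_t)$, then (1) and Asm. 2 give

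$$\mathbb E[r_t+h^*(s_{t+1})\mid\mathcal F_t]\ge g^*+h^*(s_t)-2c\zeta_t.$$

Take expectations in the first inequality and divide by $w(s_t)\in[1/2,1]$. As $3\lambda c=\frac32\varepsilon$,

$$\mathbb E\Big[e^{-\lambda(r_t+v^*(s_{t+1})-v^*(s_t))}\,\Big|\,\mathcal F_t\Big]\le1-\lambda\big(g^*-\tfrac32\varepsilon-4c\zeta_t\big).\tag{6}$$

Hence $\exp\big(-\lambda\sum_{t\text{ filed in }x}(e_t(v^*)+4c\zeta_t)\big)$ is a supermartingale. Ville's inequality and a union bound over the $S(\ell+1)$ accounts finish the proof. $\square$

The allowance of a main account covers a load of $H/c$. The next lemma shows that the run as a whole withstands a load $d/\kappa$ times larger.

**Lemma 2.** *If $g\le g^*$, then with probability at least $1-\delta/(8\tau^3)$ the run does not halt while the load of the blocks it has played is at most $\overline Z$.*

*Proof.* Let $z_k$ be the load of the $k$-th block played by the run. Call this block *early* if $z_1+\dots+z_k\le\overline Z$. Let $q_k$ be the caps and $\chi_k$ the indicator vector used in it. Both $z_k$ and $q_k$ are determined before the plan is drawn, and the conditional mean of $\chi_k$ is at most $q_k$.

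*1) Every optimal pair has a reliable audit account.* Let $x_1,\dots,x_\ell$ be the audit accounts of a pair $(s,\pi^*(s))$. Over the early blocks, define

$$Y_k^i=\sum_{j\le k}\frac{z_j\chi_j(x_i)}{q_j(x_i)},\qquad M_k^i=Y^i_k+\overline Z-\sum_{j\le k}z_j.$$

Write $m_i=M^i_{k-1}-z_k\ge0$, so that $M_k^i=m_i+z_k\chi_k(x_i)/q_k(x_i)$. A plan uses at most one of the $x_i$. Taking the expectation over the $k$-th draw therefore gives

$$\mathbb E\prod_iM_k^i\le\prod_im_i+z_k\sum_i\prod_{j\ne i}m_j\le\prod_i(m_i+z_k)=\prod_iM^i_{k-1}.$$

The values $Y^i$ after the last early block thus satisfy $\mathbb E\prod_iY^i\le\overline Z^{\,\ell}$. By Markov's inequality, with probability at least $1-2^{-\ell}$ some $i$ has $Y^i\le2\overline Z$. Call that account *reliable*. Since caps never decrease, it satisfies $Z(x_i)\le2\overline Zq(x_i)$ for the current c  ap, as long as only early blocks have been played.

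*2) One plan is always admissible.* Work on the event above for every $s$, and on the event of Lem. 1. The total failure probability is at most $\delta/(8\tau^3)$.

Define $x^*(s)$ in hindsight. It is the main account of $(s,\pi^*(s))$ if that account receives load at most $H/c$ during the early blocks. Otherwise it is a reliable audit account of the same pair. By Lem. 1 and (3), the plan $(v^*,x^*)$ is admissible whenever only early blocks have been played.

Let $X^*$ be its set of audit accounts. Each member corresponds to a different main account with load above $H/c$, so

$$|X^*|\le\min\{S,\ c\overline Z/H\}=\min\{S,d/\kappa\}\le\kappa.$$

*3) The caps stay small.* Apply (5) to this plan, and use $y\le\log_2(1+y)$ on $[0,1]$. Each update increases $\|q\|_1$ by

$$y^{\mathsf T}q<\sum_{x\in X^*}y(x)\le\sum_{x\in X^*}\log_2(1+y(x)).$$

The right-hand side is the increase of $\sum_{x\in X^*}\log_2q(x)$. Summing over the updates,

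$$\|q\|_1\le1+\kappa\log_2(2d\ell)\le2\kappa\ell.$$

So neither halting condition is met. $\square$

### 3.3 Regret Analysis of ASCAL⁺

**Theorem 1.** *Under Asm. 1 and 2, with probability at least $1-\delta$, the regret of ASCAL⁺ satisfies, for all $T\ge1$,*

$$\Delta(T)=O\Big(L^5\sqrt{cSAT}+L^4\,c\min\{S,\sqrt{SA}\}\,C_T+L^6\,c\,\Gamma SA\Big),\qquad L=\log_2\frac{2SAT}\delta.$$

With $\Gamma=S$, the algorithm needs the same prior knowledge as SCAL⁺ and has the same additive term up to logarithms. Once that term is negligible, the minimax rate survives a corruption of order $\sqrt{T/c}$, whatever the size of the MDP. A coefficient $cSA$ would guarantee this only up to $\sqrt{T/(cSA)}$.

The proof uses two more lemmas. The first says that a run nearly earns its target until it halts, regardless of the load.

**Lemma 3** (proof in App. B). *There is an absolute constant $K$ such that the following holds for any run, with probability at least $1-\delta/(8\tau^3)$. For every $n$, if its first $n$ steps have load $Z$, then over these steps*

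$$\sum_t(g-r_t)\le\tfrac n{16}(g^*-g)_++R+Kc\ell Z,\qquad\sum_t(r_t-g^*)\le R+Kc\ell Z.$$

The second says that the error of $u$ contracts faster than the periods grow.

**Lemma 4** (proof in App. C). *With probability at least $1-\delta$, the following holds in every period, where $D=|u-g^*|$.*

*(a) If the period has load $C$, then $\tau|u'-g^*|\le\frac14\tau D+O(\ell R+\ell^4c\kappa C)$.*

*(b) Any initial segment of the period with load $C'$ has regret $O(\tau D+\ell^2R+\ell^3c\kappa C')$.*

*Proof of Thm. 1.* Index by $i=0,\dots,I$ the periods begun by time $T$. Then $\tau_i=2^i\le T$ and $\ell_i\lesssim L$. Let $C^{(i)}$ be the load of period $i$. By Lem. 4(a),

$$\tau_{i+1}D_{i+1}\le\tfrac12\tau_iD_i+O\big(LR_i+L^4c\kappa C^{(i)}\big).$$

The periods $i<I$ end before time $T$, so summing gives

$$\sum_{i\le I}\tau_iD_i\lesssim L\sum_{i\le I}R_i+L^4c\kappa C_T.$$

Lem. 4(b) then yields $\Delta(T)\lesssim L^2\sum_{i\le I}R_i+L^4c\kappa C_T$. Finally, $\sum_{i\le I}R_i\lesssim L^3\sqrt{cdT}+L^4c\Gamma d$. $\square$

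**Computation.** For a fixed choice of accounts, (4) is a linear system in $v$. Fig. 1 can therefore be implemented by enumeration and linear programming, in time exponential in $S$.

For a polynomial-time variant, delete the audit accounts and set $\kappa=d$. Then $\overline Z=H/c$, and Lem. 2 follows directly from Lem. 1. To find a plan, start from $v\equiv2c$. While some state has no account satisfying (4), lower its coordinate by $\varepsilon/2$, and halt if a coordinate becomes negative. This takes at most $S(4H+1)$ decrements.

Inequality (6) leaves a slack of $\varepsilon/2$, so $v^*$ remains admissible after it is rounded down to this grid. The iterate never passes below the rounded vector: at a coordinate where the two agree, the iterate has residuals at least as large. The other proofs are unchanged, and Thm. 1 holds with $SA$ in place of $\min\{S,\sqrt{SA}\}$.

## 4 A lower bound on the price of corruption

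For $S=1$, the corruption term of Thm. 1 has no polynomial dependence on the size of the problem. We now show that this cannot extend to MDPs. We describe a family of instances in Sec. 4.1 and analyze it in Sec. 4.2.

### 4.1 The construction

Assume $c\ge4\log_2S$. Let $m$ be the largest power of two with $4m^2\le S$, and put $k=\log_2m^2$. We use the $m^2$ points and the $m^2$ non-vertical lines of the plane over the field $\mathbb F_m$. Each line has $m$ points, and two lines share at most one. For a parameter $\gamma\in(0,1]$, set

$$\rho=\frac4c,\qquad\eta=\frac\gamma{m(1+\gamma)},\qquad\rho_0=\frac{\rho-\eta\rho}{1-\eta\rho}\in[\rho/2,\rho].$$

**The MDP.** An instance is indexed by a line $U$ and signs $\sigma\in\{\pm1\}^U$. The actions are $\pm1$, and any further actions duplicate $+1$. The states are as follows.

- There is a binary tree of depth $k$ whose leaves are the lines. The agent starts at the root, and its action selects the child.
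- A line leads to one of its points. If the line differs from $U$ and meets it at $y$, then $y$ has probability $(1/m-\eta)/(1-\eta)$ and each other point has probability $1/(m(1-\eta))$. For all other lines the point is uniform.
- A point $y$ leads to one of two *reservoirs* $o\in\{\pm1\}$. Under action $a$, the mean of $o$ is $\gamma a\sigma_y$ if $y\in U$, and $0$ otherwise.
- Reservoir $o$ pays $(1+o)/2$ per step. It returns to the root with probability $\rho_0$ and otherwise stays put.

All other rewards equal $1/2$. We add transient states that lead to the root until there are $S$ states. The MDP is weakly communicating.

A cycle consists of $k+2$ steps with reward $1/2$, followed by a reservoir stay of mean length $1/\rho_0$. It is optimal to select $U$ and then play $\sigma_y$. Since $k+2\le\log_2S\le1/\rho$,

$$g^*=\frac12+\frac\gamma{2(1+\rho_0(k+2))}\ge\frac12+\frac\gamma4.\tag{7}$$

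The biases of the two reservoirs differ by $1/\rho_0\le c/2$. Every other state reaches a reservoir within $k+3$ steps, and each of these steps loses between $0$ and $1/2$ relative to $g^*$. Hence $sp(h^*)\le c/2+(k+3)/2\le c$.

**The attack.** Draw independent variables $\xi_t\sim\mathrm{Bernoulli}(\eta\rho)$ in advance. If $\xi_t=1$ and the agent is in a reservoir, the attacker sends it to the root. If the agent then selects a line other than $U$ that meets $U$ at $y$, the attacker sends it to $y$ and forces $o=-a\sigma_y$. For fixed $\xi$, Asm. 2 holds with

$$\zeta_t=\max\{\xi_t,\xi_{t-k-1},\xi_{t-k-2}\},$$

where $\xi_t=0$ for $t\le0$. In particular, $C_T\le3\sum_{t\le T}\xi_t$.

### 4.2 Regret analysis

**Theorem 2.** *There are absolute constants $S_0,c_0>0$ with the following property. Let $S\ge S_0$, $A\ge2$, $c\ge4\log_2S$, $T\ge cS^{5/4}$ and*

$$\sqrt{T/c}\le C\le S^{1/8}\sqrt{T/c}.$$

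*For every algorithm, even one that knows $T$ and $C$, there is an instance satisfying Asm. 1 and 2 with $C_T\le C$ and*

$$\mathbb E[\Delta(T)]\ge c_0\,c\sqrt S\,C.$$

For bounded $A$ and $T\ge cS^3$, the two theorems identify the minimax regret as $\widetilde\Theta(\sqrt{cST}+c\sqrt S\,C)$ throughout this range. Taking the largest $C$ also rules out, for $A=2$, every bound $\widetilde O(S^a\sqrt{cT}+cS^bC)$ with $a<5/8$ and $b<1/2$.

*Proof.* Set $\mu=\rho T$ and $\gamma=10^{-4}mC/\mu$. Since $S<16m^2$, the hypotheses give

$$\gamma^2\le10^{-8}m^{5/2}/\mu\le10^{-8}.\tag{8}$$

Draw $U$ and $\sigma$ uniformly at random, independently of $\xi$.

*1) The observed process.* Average over $\xi$. A reservoir is left with probability $\eta\rho+(1-\eta\rho)\rho_0=\rho$ at each step. Given an exit, it was forced with probability $\eta$.

Suppose that the agent then selects a line other than $U$ that meets $U$ at $y$. It reaches $y$ with probability $(1/m-\eta)+\eta=1/m$, and each other point with probability $1/m$. Given that it reaches $y$, the mean of $a\sigma_yo$ is

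$$m\big[(1/m-\eta)\gamma-\eta\big]=0.$$

The first cycle does not follow an exit. We treat it in the same way by declaring it forced with probability $\eta$, which adds at most 2 to $C_T$.

Thus every line leads to a uniform point, and $o$ is a fair sign unless the selected line was $U$. Let $N_U$ be the number of visits to the line $U$ by time $T$. The length of a reservoir stay is independent of $o$ and has mean $1/\rho$. By (7),

$$\mathbb E[\Delta(T)]\ge\frac{\gamma T}4-\frac\gamma{2\rho}\,\mathbb E[N_U].\tag{9}$$

*2) The line $U$ is seldom selected.* Let $\mathbb P_0$ be the law of the observed process when $o$ is always fair. It does not depend on $U$. Under either law, the total number $N$ of visits to lines is stochastically dominated by $1+\mathrm{Bin}(T,\rho)$. Hence $\mathbb E[N]\le2\mu$ and $\mathbb E[N^2]\le5\mu^2$.

Put $n_0=\lceil2000\mu/m^2\rceil\le3000\mu/m^2$. By Markov's inequality, the average over $U$ of $\mathbb P_0(N_U>n_0)$ is at most $10^{-3}$.

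Fix $U$. Generate its visits from i.i.d. pairs $(y_j,b_j)$, where $y_j$ is uniform on $U$, the sign $b_j$ has mean $\gamma\sigma_{y_j}$, and the outcome is $o=ab_j$. Under $\mathbb P_0$ the signs $b_j$ are fair. The event $\{N_U>n_0\}$ depends only on the first $n_0$ pairs and on independent randomness with the same law in both cases.

One pair has likelihood ratio $1+\gamma b_j\sigma_{y_j}$. Let $\sigma'$ be an independent copy of $\sigma$. The chi-square divergence $\mathcal D$ of the mixture law of the $n_0$ pairs from their law under $\mathbb P_0$ satisfies

$$1+\mathcal D=\mathbb E\Big(1+\frac{\gamma^2\sigma^{\mathsf T}\sigma'}m\Big)^{n_0}\le\exp\Big(\frac{n_0^2\gamma^4}{2m}\Big)\le\exp(5\cdot10^{-10}),$$

where the last step uses (8). The total variation distance is at most $\sqrt{\mathcal D}/2\le10^{-3}$. Therefore $\mathbb P(N_U>n_0)\le2\cdot10^{-3}$. By Cauchy–Schwarz,

$$\mathbb E[N_U]\le n_0+\sqrt{5\mu^2\cdot2\cdot10^{-3}}\le\mu/4$$

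when $S_0$ is large. Then (9) gives $\mathbb E[\Delta(T)]\ge\gamma T/8$.

*3) Fixing the schedule.* The binomial variable $\sum_{t\le T}\xi_t$ has mean $\eta\mu\le10^{-4}C$. Since $C\ge S^{5/8}$ is large, $C_T>C$ requires this variable to exceed $C/4$. By Chernoff's bound, that has probability at most $2^{-C/4}$.

Also $\mu\le4C^2$, so $\gamma\ge10^{-4}/(4C)$, and $2^{-C/4}\le\gamma/16$ when $S_0$ is large. As $\Delta(T)\le T$,

$$\mathbb E\big[\Delta(T)\,\mathbb 1\{C_T\le C\}\big]\ge\gamma T/16.$$

Some fixed choice of $U$, $\sigma$ and the schedule therefore has $C_T\le C$ and expected regret at least $\gamma T/16\ge10^{-4}c\sqrt S\,C/256$. $\square$

## 5 Conclusion

An exploration bonus can keep the minimax rate in weakly communicating MDPs while tolerating an unknown amount of corruption. For a bounded number of actions, the optimal coefficient of the corruption is $c\sqrt S$ up to logarithms. We leave open whether $\sqrt S$ is attainable for every $A$, and whether our coefficient can be achieved in polynomial time.

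## A Extended Related Work

**Average reward.** The use of a known span bound follows [2, 1]. In uncorrupted MDPs our theorem does not improve on [6], whose algorithm is also efficient and variance-adaptive. Our gain is in the hypotheses. Methods for non-stationary MDPs [14] can treat each corrupted step as a change, but their bounds then multiply a power of the corruption by a power of $T$. Non-Markov environments are studied in [21], against a maximin benchmark, and in [22], under a uniform bound on the distortion.

**Corruption.** Corrupted stochastic bandits were introduced in [7], and episodic MDPs were treated in [8, 9, 10]. The model of [10] lets the size of the corruption depend on earlier episodes, which Asm. 2 does not, so our theorem does not formally contain theirs. Wu et al. [11] consider an attacker who spends a known budget after seeing the current pair, and obtain a coefficient $SA$. In linear bandits, a coefficient equal to the square root of the dimension appears for misspecification [20] and for corruption [12]. Our use of nearly disjoint lines is analogous to the use of nearly orthogonal vectors in [20].

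**Tools.** We rely on several existing ideas:

- Rarely played copies of an algorithm see little corruption [7]. Using such copies to test a main learner appears in [10, 14].
- The cap update and its potential come from online covering [15, 16].
- Playing against a fixed target gain is the satisficing problem of [18].
- App. B splits a value function into $h^*$ and a remainder of small variance, as in [17, 6].
- The chi-square computation of Sec. 4.2 is that of [19]. Hiding a signal by contamination is a standard argument in robust statistics.

To our knowledge, the audit accounts, their analysis in Lem. 2, and the construction of Sec. 4.1 are new.

## B Reward of a run (Proof of Lem. 3)

**Coupling.** Enlarge the probability space using a maximal coupling. Each step then has a *clean* sample $(\widetilde r_t,\widetilde s_t)$ with conditional law $\nu(\cdot|s_t,a_t)$, which differs from $(r_t,s_{t+1})$ with conditional probability at most $\zeta_t$. We include it in $\mathcal F_{t+1}$. This does not affect the interaction.

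Let $J$ be the number of disagreements among the first $n$ steps of the run, and let $J(x)$ count those filed in $x$. The indicator $\iota_t$ of a disagreement satisfies $\mathbb E[e^{\iota_t}\mid\mathcal F_t]\le e^{2\zeta_t}$. By Ville's inequality, $J\le2Z+\ell$ for all $n$, except with probability $e^{-\ell}$.

We work on this event and on those given by (16) for the martingales below. There are at most $d(\ell+1)(S+1)+4$ such martingales, so the total failure probability is at most $\delta/(8\tau^3)$. Set

$$G=(g^*-g)_+,\qquad\Lambda=\ell^3dH+c\ell J.$$

We write $v_t$ for the vector of the current plan, $p_tf=p(\cdot|s_t,a_t)^{\mathsf T}f$, and $\mathbb V_t(f)=p_tf^2-(p_tf)^2$.

### B.1 Regular steps

Let $x_t$ be the account used at step $t$. Let $N_t$ be its size at the start of the block, and $N'_t$ its size just before step $t$. Call $t$ *regular* if $N'_i<2N_i$ for all steps $i\le t$ of its block. This property is $\mathcal F_t$-measurable, and the regular steps form an initial segment of each block.

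In a block with an irregular step, the size of some account grows from $N$ to at least $2N+1$. There are at most $2d\ell$ accounts, so there are at most $2d\ell^2$ such blocks. Irregular steps therefore contribute at most $2d\ell^2H\le2\Lambda$ to either sum in the lemma.

From now on, sums over $t$ run over the regular steps among the first $n$. For these steps $N'_t+1\le2N_t$, so

$$\sum_{t:\,x_t=x}\frac1{N_t}\le2(1+\ln\tau)\le\ell,\qquad\sum_t\frac1{N_t}\le2d\ell^2.\tag{10}$$

Let $b(x)$ denote the allowance in force at step $n$, which dominates all earlier ones. Whenever a block is played, $\|q\|_1\le2\kappa\ell$. Hence

$$\sum_xb(x)\le12dH\ell^2+16c\overline Z\kappa\ell\le28dH\ell^2.\tag{11}$$

### B.2 Bounding the exploration bonus

Define the clean residual and its conditional mean by

$$\widetilde e_t=\widetilde r_t-g+2\varepsilon+v_t(\widetilde s_t)-v_t(s_t),\qquad\mu_t=\mathbb E[\widetilde e_t\mid\mathcal F_t].$$

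A disagreement changes a residual by at most $3c$. Telescoping $v_t$ within each of the at most $\tau/H$ blocks, and using (2), we get

$$\sum_t(g-r_t)\le4dH+3cJ-\sum_t\widetilde e_t.\tag{12}$$

For each account, apply (16) to the centered values of $\widetilde r_i+h^*(\widetilde s_i)$ over the steps $i$ filed in it. Do the same for $\mathbb 1\{\widetilde s_i=s'\}$, for each $s'$. The empirical law $\widetilde p$ of $N$ clean successors then satisfies

$$|\widetilde p(s')-p(s')|\lesssim\sqrt{\ell p(s')/N}+\ell/N,$$

and it is supported on the at most $\Gamma$ true successors. Centering $f$ and applying Cauchy–Schwarz gives, simultaneously for all $f$ of span at most $3c$,

$$|(\widetilde p-p)^{\mathsf T}f|\lesssim\sqrt{\ell\Gamma\,\mathrm{Var}_p(f)/N}+c\Gamma\ell/N.$$

By (4), the clean samples in $x_t$ at the start of the block have average residual at least $-(b(x_t)+3cJ(x_t))/N_t$ at $v_t$. Write $v_t=h^*+(v_t-h^*)$ and use the concentration bounds above. This shows $\mu_t\ge-\beta_t$, where

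$$0\le\beta_t\lesssim\frac{b(x_t)+cJ(x_t)+c\Gamma\ell}{N_t}+\sqrt{\frac{\ell\big(1+\mathbb V_t(h^*)+\Gamma\,\mathbb V_t(v_t-h^*)\big)}{N_t}}.$$

Put $W_1=\sum_t\mathbb V_t(h^*)$ and $W_2=\sum_t\mathbb V_t(v_t-h^*)$. For a large enough absolute constant $K_1$, define

$$B=K_1\Big(\Lambda+\sqrt{d\ell^3(\tau+W_1+\Gamma W_2)}\Big).\tag{13}$$

By (10), (11) and Cauchy–Schwarz, $\sum_t\beta_t\le B$. By (16),

$$\sum_t(\mu_t-\widetilde e_t)\lesssim\sqrt{\ell(\tau+W_1+W_2)}+c\ell,$$

so this sum is also at most $B$. Consequently,

$$-\sum_t\widetilde e_t\le2B.\tag{14}$$

### B.3 Bounding the variances

Let $f_t\in[0,3c]^S$ be $\mathcal F_t$-measurable and constant within each block. Suppose that $p_tf_t\ge f_t(s_t)-\alpha_t$ with $\alpha_t\ge0$. Then

$$\mathbb V_t(f_t)\le\big[p_tf_t^2-f_t(\widetilde s_t)^2\big]+\big[f_t(\widetilde s_t)^2-f_t(s_t)^2\big]+6c\alpha_t.$$

The second bracket telescopes, except at block ends and disagreements, so its sum is at most $9c^2(\tau/H+J)$.

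The first bracket is a martingale difference bounded by $9c^2$. Its conditional variance is at most $36c^2\mathbb V_t(f_t)$, because squaring is $6c$-Lipschitz on $[0,3c]$. By (16) and the AM–GM inequality, its sum is at most $\frac12\sum_t\mathbb V_t(f_t)+O(c^2\ell)$. Rearranging gives

$$\sum_t\mathbb V_t(f_t)\lesssim c\sum_t\alpha_t+c\Lambda.\tag{15}$$

We apply (15) twice. For $f_t=c-h^*$, equation (1) allows $\alpha_t=1$, so

$$W_1\lesssim c\tau+c\Lambda.$$

For $f_t=v_t-h^*+c$, equation (1) gives

$$p_tf_t-f_t(s_t)\ge\mu_t+g-g^*-2\varepsilon\ge-(\beta_t+G+2\varepsilon),$$

so

$$W_2\lesssim c(B+Gn+\Lambda).$$

### B.4 Gathering the terms

By (2), $d\ell^3c\tau\le\Lambda^2$ and $d\ell^3c\Gamma\le\Lambda$. Substituting the variance bounds into (13) yields

$$B\lesssim\Lambda+\sqrt{\Lambda(B+Gn)},\qquad\text{and hence}\qquad B\le\frac{Gn}{32}+O(\Lambda).$$

With (12) and (14), this proves $\sum_t(g-r_t)\le Gn/16+O(\Lambda)$.

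For the second inequality, (1) shows that $\widetilde r_t-g^*+h^*(\widetilde s_t)-h^*(s_t)$ has nonpositive conditional mean. Applying (16) and telescoping within blocks,

$$\sum_t(r_t-g^*)\lesssim\sqrt{\ell(\tau+W_1)}+c\ell+dH+cJ\lesssim\Lambda.$$

It remains to add the irregular steps and to note that $\Lambda\lesssim\ell^3dH+c\ell Z$. Fig. 1 does not involve $K$, so we may take for $K$ the absolute constant obtained here. $\square$

## C Tracking the optimal gain (Proof of Lem. 4)

In a short period $\tau<2000\ell R$, and both claims are immediate. Consider any other period, and let $C$ be its load.

### C.1 Most probes receive little corruption

Call a probe with offset $\omega$ *light* if its allocated blocks have load at most $16n_\omega C/\tau$. We claim that, for each candidate, at least $\ell+1$ of its probes are light with probability at least $1-2^{-\ell}$. This is trivial if $C=0$.

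Otherwise fix $\ell+1$ probes of the candidate, with allocated loads $Z_0,\dots,Z_\ell$. The period has $N=\tau/H$ blocks. Since the probes occupy at most half of them, $\ell+1\le N/2$. Expanding the product over the randomly permuted blocks gives

$$\mathbb E\prod_{i=0}^\ell Z_i\le\frac{(n_\omega/H)^{\ell+1}C^{\ell+1}}{N(N-1)\cdots(N-\ell)}\le\Big(\frac{2n_\omega C}\tau\Big)^{\ell+1}.$$

By Markov's inequality, the probability that none of these probes is light is at most $8^{-(\ell+1)}$. A union bound over at most $2^{2\ell+1}$ subsets proves the claim.

A period has at most $\tau$ runs and $2\ell$ candidates. Summing failure probabilities over $\tau=1,2,4,\dots$, we find that the claim and the conclusions of Lem. 2 and 3 hold everywhere with probability at least $1-\delta$. We work on this event.

### C.2 Contraction of the error

Put $\omega_1=\omega_0(1+C/\overline Z)$. By (2),

$$\tau\omega_1=2000\,\ell\,(R+K\ell^3c\kappa C).$$

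*The estimate is not too high.* Let $g>g^*$ be an approved candidate with offset $\omega$. Two majorities intersect, so one of its light probes played all $n_\omega$ steps. Adding the two inequalities of Lem. 3 for this probe gives

$$g-g^*\le\frac{2R}{n_\omega}+\frac{32Kc\ell C}\tau\le\frac\omega{16}+\omega_1.$$

Since $\omega=|g-u|\le(g-g^*)+D$, it follows that $g-g^*\le D/15+2\omega_1$.

*The estimate is not too low.* If $\omega\ge\omega_1$, a light probe has load at most $528RC/(\tau\omega)\le\overline Z$. By Lem. 2, every candidate $g\le g^*$ with such an offset is approved. We distinguish two cases.

- Suppose $g^*\ge u+\frac54\omega_1$. The largest offset $\omega\le D$ satisfies $\omega>\frac45D\ge\omega_1$. Then $u+\omega$ is approved, and $u'\ge g^*-D/5$.
- Otherwise, let $\omega$ be the smallest offset that is at least $\max\{\omega_1,u-g^*\}$. It is at most $5/4$ times this maximum, so
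$$g^*-\tfrac14D-\tfrac52\omega_1\le u-\omega\le g^*.$$
The number $u-\omega$ is either negative or an approved candidate. In both cases $u'\ge u-\omega$.

Altogether $|u'-g^*|\le D/4+3\omega_1$, which proves (a).

### C.3 Regret within a period

Fix an initial segment with load $C'$. By Lem. 3, a run with target $g$ that plays $n$ steps of load $Z$ in this segment has regret at most

$$2n(g^*-g)_++R+Kc\ell Z.$$

The last terms sum to at most $Kc\ell C'$ over all runs.

For a probe, $(g^*-g)_+\le D+\omega$ and $n\omega\le33R$. There are at most $6\ell^2$ probes, so their first two terms sum to $O(\tau D+\ell^2R)$.

At most $\tau D/R+1$ default runs have a target above $g^*$. By Lem. 2, every other default run that halts has received a load above $\overline Z$. The number of halts is therefore at most

$$k=\tau D/R+1+C'/\overline Z.$$

So there are at most $k+1$ default runs, and each has a target of at least $g^*-D-kR/\tau$. Their first two terms sum to at most

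$$2\tau D+(3k+1)R\lesssim\tau D+R+\ell^3c\kappa C',$$

where we used (2). This proves (b). $\square$

## D Tools from probability theory

**Ville's inequality.** A nonnegative supermartingale that starts at 1 ever exceeds $e^\ell$ with probability at most $e^{-\ell}$.

**Freedman's inequality** [23]. Let $(X_t)$ be martingale differences with $|X_t|\le b$, and let $V_n$ be the sum of the first $n$ conditional variances. For all $a,v>0$,

$$\mathbb P\Big(\exists n:\ \sum_{t\le n}X_t\ge a,\ V_n\le v\Big)\le\exp\Big(-\frac{a^2}{2(v+ab)}\Big).$$

Apply this to $\pm X_t$ with $v=2^jb^2$ for $0\le j\le\lceil\log_2\tau\rceil$. With probability at least $1-\ell e^{-\ell}$,

$$\Big|\sum_{t\le n}X_t\Big|\lesssim\sqrt{\ell V_n}+b\ell\qquad\text{for all }n\le\tau.\tag{16}$$
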